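\documentclass{lmcs}

\keywords{Linear Temporal Logic, Operator-Precedence Languages, First-Order Completeness, Nesting Depth, Strahler Number}

\usepackage{amsmath,amssymb}

\newcommand*{\FO}{\mathrm{FO}}
\newcommand*{\St}{\operatorname{St}}
\newcommand*{\tow}{\operatorname{tow}}
\newcommand*{\lev}{\operatorname{lev}}
\newcommand*{\nx}{{\bigcirc}}
\newcommand*{\bk}{{\ominus}}
\newcommand*{\PU}[2]{\mathbin{\mathcal{U}^{#1}_{#2}}}
\newcommand*{\PS}[2]{\mathbin{\mathcal{S}^{#1}_{#2}}}
\newcommand*{\BU}{\mathbin{\mathsf{U}}}
\newcommand*{\BS}{\mathbin{\mathsf{S}}}
\newcommand*{\fm}[1]{\mathsf{#1}}
\newcommand*{\xuntil}{$\mathcal{X}_\mathit{until}$}
\newcommand*{\lcall}{\mathbf{call}}
\newcommand*{\lret}{\mathbf{ret}}

\begin{document}

\title[The Cost of FO-Completeness for POTL]
{The Cost of First-Order Completeness for POTL: A Dichotomy for Nesting Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}


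\begin{abstract}
The temporal logic POTL is known to be as expressive as First-Order Logic (FO) on finite and infinite operator precedence words. We strengthen this theorem by determining how deeply temporal operators must be nested. For every fixed precedence matrix, an FO formula with one free variable and $n$ nested blocks of at most $\ell$ quantifiers has a POTL equivalent whose size is at most a tower of $n+O(1)$ exponentials with $\ell$ on top. Our lower bounds assume that some atomic proposition does not affect precedence. If the trees of the matrix have unbounded Strahler number, as they do for procedural programs, then a tower of height $n-O(1)$ is necessary already for the \emph{nesting depth}. This holds for sentences on finite words, and in any temporal logic with finitely many FO-definable operators. For every other matrix with infinitely many words, quantifier rank $k$ costs depth $\Theta(2^k)$ in POTL. It is decidable which case applies.
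\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Specifications for the model checking of procedural programs must refer to the nesting of calls, returns and exceptions, which LTL cannot see. A standard test for a logic designed for this purpose is an analogue of Kamp's theorem~\cite{Kamp68}: the logic should express whatever First-Order Logic (FO) expresses on the same structures. On nested words, NWTL passes this test~\cite{AABEIL08}. Floyd's Operator Precedence (OP) languages~\cite{Floyd63} allow a richer kind of nesting, in which a single event may close many pending calls. For them, Chiari, Mandrioli and Pradella introduced the logic POTL. They proved that it is equivalent to FO with one free variable, first on finite words~\cite{CMP19} and then on $\omega$-words~\cite{CMP22}.

These theorems do not say how complex the temporal formula is. Its size is non-elementary in the worst case, already on ordinary words~\cite{Stockmeyer74}. This tells us little about its \emph{depth}, the number of nested temporal operators, because a formula of small depth can be enormous. Depth is the temporal counterpart of quantifier rank. It is also the number of successive rounds needed to label a trace with the truth values of all subformulas. On ordinary words, the until hierarchy~\cite{EW00} shows that it must grow exponentially with the rank. We know of no larger published lower bound for POTL, for NWTL, or for the tree logic on which their completeness proofs rest~\cite{Marx05}.

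In this paper we prove a quantitative form of the FO-completeness of POTL, and we show that it is tight. Fix an operator precedence matrix $M$. Let $\exp_0(\ell)=\ell$, $\exp_{n+1}(\ell)=2^{\exp_n(\ell)}$ and $\tow(n)=\exp_n(1)$. The first two results concern formulas with one free variable, and hold on finite words and $\omega$-words at once.
\begin{enumerate}
\item An FO formula with $n$ nested blocks of at most $\ell$ quantifiers is equivalent to a POTL formula of size at most $\exp_{n+O(1)}(\ell)$. So the cost is elementary at every fixed level of quantifier alternation (Theorem~\ref{thm:upper}).
\item On words whose trees have Strahler number at most $s$, quantifier rank $k$ only needs depth $O(s\,2^k)$ (Theorem~\ref{thm:strahler}).
\end{enumerate}
Call $M$ \emph{expansive} if these Strahler numbers are unbounded. This condition is decidable, and the matrix used in~\cite{CMP19} for programs with exceptions satisfies it. The third result assumes, as is usual in applications, that at least one atomic proposition has no influence on precedence.
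\begin{enumerate}
\setcounter{enumi}{2}
\item If $M$ is expansive, some sentences with $n$ blocks of at most $\ell$ quantifiers need \emph{depth} $\exp_{n-O(1)}(\ell)$, even on finite words. Hence rank $k$ costs depth $\tow(k\pm O(1))$. If $M$ is not expansive and has infinitely many words, rank $k$ costs depth $\Theta(2^k)$ (Theorem~\ref{thm:main}).
\end{enumerate}
The non-elementary bound on depth is the main technical contribution. It cannot be avoided by redesigning POTL, since it holds for every finite set of FO-definable operators. The difficulty in proving it is that past operators normally let a formula recognize where a path has started. We build trees in which they cannot.

Section~\ref{sec:opl} recalls OP words and their trees. Section~\ref{sec:potl} recalls POTL, defines the cost measures and discusses earlier work. Section~\ref{sec:completeness} gives the translations from FO, and Section~\ref{sec:lower} proves their optimality. Appendix~\ref{app:words} proves an auxiliary lemma on ordinary words.

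\section{Operator Precedence Languages}
\label{sec:opl}

We follow~\cite{CMP19,CMP22}. A finite set $AP$ of atomic propositions is divided into \emph{structural labels} and \emph{normal} propositions. The alphabet $\Sigma$ consists of the subsets of $AP$ with exactly one structural label, and $\#$ is an additional delimiter. An \emph{operator precedence matrix} (OPM) is a partial function $M\colon(\Sigma\cup\{\#\})^2\to\{\lessdot,\doteq,\gtrdot\}$ that ignores normal propositions. By convention $\#\lessdot a$ and $a\gtrdot\#$ for $a\in\Sigma$, and $\#\doteq\#$. We fix $AP$ and $M$. The letter $c$ denotes constants that depend at most on them, and that may change between occurrences.

A finite word is written between two delimiters, and an $\omega$-word after one. The first delimiter is at position $0$. Precedence between positions means precedence between their labels. The word is parsed with a stack of positions, which initially contains $0$. Let $i$ be on top of the stack and let $j$ be the first unread position.
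\begin{itemize}
\item If $i\lessdot j$, then $j$ is read and pushed.
\item If $i\doteq j$, then $j$ is read and replaces $i$.
\item If $i\gtrdot j$, then $i$ is popped and $j$ remains unread.
\end{itemize}
We speak of an \emph{OP word} if no undefined entry of $M$ is met. The \emph{chain relation} $\chi(i,j)$ holds iff $j>i+1$ and, at some moment, $i$ is on top and $j$ is the first unread position. Equivalently, $i$ and $j$ are the two contexts of a chain. FO on OP words uses $<$, $\chi$ and unary predicates for the labels.

The \emph{parent} of $j>0$ is the position on top of the stack when $j$ is read. Ordering siblings by $<$ gives the unranked tree $T_w$ of~\cite[Section~4.2]{CMP19}. The following facts are essentially from there.

\begin{lem}
\label{lem:tree}
For every finite or infinite OP word $w$:
\begin{enumerate}
\item $<$ is the preorder of $T_w$.
\item The first child of $i$, if any, is $i+1$. The other children are the positions $j$ with $\chi(i,j)$ and either $i\lessdot j$ or $i\doteq j$. Only the last child can be in the relation $\doteq$ with $i$.
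\item $\chi(i,j)$ and $i\gtrdot j$ hold iff $i$ has children but no $\doteq$-child, and $j$ is the first position after the subtree of $i$.
\end{enumerate}
Moreover, a finite labeled ordered tree is some $T_w$ iff it meets three conditions. The nodes labeled $\#$ are the root and its last child, which is a leaf. Each node is in the relation $\lessdot$ with its children, except that it may be in the relation $\doteq$ with the last one. Each node in $\Sigma$ without a $\doteq$-child is in the relation $\gtrdot$ with the first node after its subtree.
\end{lem}
\begin{proof}
By induction on $j$, just after $j-1$ is read the stack consists of those nodes on the branch from the root to $j-1$ that have no $\doteq$-child among the positions read so far. Before reading $j$, the parser pops the ones strictly below the parent of $j$. These are exactly the nodes without a $\doteq$-child whose subtree ends at $j-1$. This gives (1)--(3) and the necessity of the three conditions. For sufficiency, apply the same induction to the preorder listing of the given tree.
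\end{proof}

In a \emph{binary tree}, each node may have a left child and may have a right child. The tree may be infinite, but every node has finite depth. We write $x\sqsubseteq y$ if $x$ is an ancestor of $y$ or $x=y$, and $B_x$ for the subtree of $B$ at $x$. FO on binary trees uses the labels and the two relations ``$y$ is in the left (right) subtree of $x$''. A \emph{context} is a tree with distinguished leaves, the \emph{holes}, which can be replaced by trees. It has one hole unless we say otherwise.

The binary tree $B(w)$ has the nodes of $T_w$. The left child of a node is its first child in $T_w$, and the right child is its next sibling. In $T_w$, position $j$ is a proper descendant of $i$ iff $i<j$ and no position in $(i,j]$ has its parent before $i$. Together with Lemma~\ref{lem:tree}, this shows that
\begin{equation}
\label{eq:inter}
\text{the relations of $w$, $T_w$ and $B(w)$ are definable from one another by fixed FO formulas.}
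\end{equation}

\begin{defi}
The \emph{Strahler number} $\St(x)\in\{1,2,\dots,\infty\}$ of a node of a binary tree is given by the following rule: $\St(x)\ge i+1$ iff some $y\sqsupseteq x$ has two children, both of Strahler number at least $i$. We write $\St(w)$ for the Strahler number of the root of $B(w)$. The OPM $M$ is \emph{expansive} if $\St(w)$ is unbounded on finite OP words.
\end{defi}

The name, and the argument below, come from the classical theory of expansive grammars; see~\cite{ELS14}.

\begin{lem}
\label{lem:pump}
Let $\mathcal B$ be the set of trees $B(w)$ of finite OP words.
\begin{enumerate}
\item $M$ is expansive iff there are a context $E$, a two-hole context $C$ and a nonempty tree $t$ such that $E[t']\in\mathcal B$ for every tree $t'$ built from copies of $t$ by applications of $C$. This is decidable.
\item If $M$ is not expansive, $\St(w)$ is also bounded on OP $\omega$-words.
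\item If $\mathcal B$ is infinite, there are a context $E$, a context $C$ that is not just a hole, and a tree $t$ such that $E[C^m[t]]\in\mathcal B$ for all $m$.
\end{enumerate}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:tree}, $\mathcal B$ is FO-definable. So one can compute a deterministic bottom-up automaton for it~\cite{TW68}, and (3) is the pumping lemma. For states $q,q'$, write $q\preceq q'$ if some context, possibly just a hole, maps $q$ to $q'$.

Suppose that, in the run on some accepted tree, a node in state $q$ has two children in states $q_1,q_2\succeq q$. Placing below this node contexts that map $q$ to $q_1$ and to $q_2$ gives $C$ with $C[q,q]=q$. The accepted tree provides $E$ and $t$. The trees $E[t']$ have unbounded Strahler numbers.

Otherwise, every node with two children in an accepted tree has a child in a strictly smaller state. By induction on $i$, if $\St(x)\ge i$ then the state of $x$ ends a strictly increasing chain of $i$ states. So $M$ is not expansive. Which of the two cases holds can be read off the automaton, and (1) follows.

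For (2), the inequality $\St(w)\ge i$ is witnessed by finitely many nodes, so it holds for a finite prefix of $w$.
\end{proof}

\section{POTL: Syntax, Semantics and Cost Measures}
\label{sec:potl}

For $\mathrm a\in AP\cup\{\#\}$ and $t\in\{d,u\}$, the formulas of POTL are
\begin{align*}
\varphi::={}&\mathrm a\mid\neg\varphi\mid\varphi\lor\varphi\mid\nx^t\varphi\mid\bk^t\varphi\mid\chi_F^t\varphi\mid\chi_P^t\varphi\mid\varphi\PU{t}{\chi}\varphi\mid\varphi\PS{t}{\chi}\varphi\\
&\mid\nx_H^t\varphi\mid\bk_H^t\varphi\mid\varphi\PU{t}{H}\varphi\mid\varphi\PS{t}{H}\varphi .
\end{align*}
Call $(i,j)$ a $d$-pair if $i\lessdot j$ or $i\doteq j$, and a $u$-pair if $i\gtrdot j$ or $i\doteq j$.

\smallskip\noindent\textbf{Next/back operators.}
Formula $\nx^t\varphi$ holds at $i$ if $(i,i+1)$ is a $t$-pair and $\varphi$ holds at $i+1$. Formula $\chi_F^t\varphi$ holds at $i$ if $\varphi$ holds at some $j$ such that $\chi(i,j)$ and $(i,j)$ is a $t$-pair. The operators $\bk^t$ and $\chi_P^t$ take the same steps backwards.

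\smallskip\noindent\textbf{Until/since operators.}
Formula $\varphi\PU{t}{\chi}\psi$ holds at $i$ if zero or more $\nx^t$- and $\chi_F^t$-steps lead from $i$ to a position satisfying $\psi$, with $\varphi$ true at all earlier positions of this path. The operator $\PS{t}{\chi}$ is the same with backward steps. By the expansion laws of~\cite{CMP19}, this agrees with the definition through summary paths.

\smallskip\noindent\textbf{Hierarchical operators.}
For each $h$, the positions $j$ with $\chi(h,j)$ and $h\lessdot j$ form a $u$-list. Those with $\chi(j,h)$ and $j\gtrdot h$ form a $d$-list. The hierarchical operators are the next, back, non-strict until and non-strict since of LTL along the $t$-list containing the current position. They are false if there is no such list.

\begin{thm}[\cite{CMP19,CMP22}]
POTL and FO with one free variable have the same expressive power on finite OP words, and on OP $\omega$-words.
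\end{thm}

We use only the easy half of this theorem: each POTL operator is defined by an FO formula in which its arguments occur as unary predicates~\cite[Section~4.1]{CMP19}. We call such operators \emph{FO-definable}.

The \emph{size} of a temporal formula is its length, and its \emph{depth} is the maximal number of nested temporal operators. For $\ell\ge1$, let $\FO_{0,\ell}$ be the set of quantifier-free formulas. Let $\FO_{n+1,\ell}$ consist of the Boolean combinations of formulas $\exists y_1\dots\exists y_r\,\varphi$ with $0\le r\le\ell$ and $\varphi\in\FO_{n,\ell}$. Thus $\FO_{k,1}$ is quantifier rank at most $k$, and a prenex formula of length $\ell$ with $n$ quantifier blocks is in $\FO_{n,\ell}$.

\begin{defi}
$D_M(n,\ell)$ is the least $d$ such that every $\varphi(x)\in\FO_{n,\ell}$ is equivalent, at all positions of all finite and infinite OP words, to a POTL formula of depth at most $d$. $S_M(n,\ell)$ is defined in the same way for size.
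\end{defi}

\subsection{Motivating Examples}

The matrix $M_\lcall$ of~\cite{CMP19} has $\lcall\lessdot\lcall$, $\lcall\doteq\lret$, $\lret\gtrdot\lcall$ and $\lret\gtrdot\lret$, besides entries for handlers and exceptions. The words $v_0=\varepsilon$ and $v_{i+1}=\lcall\,v_i\,\lret\,v_i$ satisfy $\St(v_i)\ge i$. So every matrix with these four entries is expansive.

If all entries are $\gtrdot$, then $B(w)$ is a path, and we are dealing with ordinary words. More generally, $\St(w)$ exceeds the height of $T_w$ by at most one. Hence the matrix of arithmetic expressions with $+$ and $\times$ but without parentheses is not expansive. Unbounded height alone does not make a matrix expansive. The three entries $\lcall\lessdot\lcall$, $\lcall\doteq\lret$ and $\lret\gtrdot\lret$ describe linear recursion, and give Strahler number at most $2$.

\subsection{Comparison with the state of the art}

\subsubsection{Logics on words}
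Proofs of Kamp's theorem include the algebraic one of Wilke~\cite{Wilke99}, which we use, and that of Rabinovich~\cite{Rab14}. Etessami and Wilke~\cite{EW00} give properties of quantifier rank $O(\log d)$ that need $d$ nested untils. Our indistinguishability argument is a game of their kind, played on trees. The non-elementary gap in size goes back to Stockmeyer~\cite{Stockmeyer74}.

\subsubsection{Logics on trees and nested words}
The logic \xuntil{} of Marx has four binary operators $\Downarrow,\Uparrow,\Rightarrow,\Leftarrow$ on ordered trees. They look at proper descendants, proper ancestors, right siblings and left siblings, respectively. Formula $\rho(\varphi,\psi)$ holds at $x$ if some node $y$ in direction $\rho$ satisfies $\psi$, and all nodes strictly between $x$ and $y$ satisfy $\varphi$.

\begin{thm}[\cite{Marx05}]
\label{thm:marx}
On finite ordered trees with finitely many unary predicates, every FO formula with one free variable, over the child, descendant and sibling order relations, is equivalent to an \xuntil{} formula.
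\end{thm}

The completeness proofs for NWTL and POTL reduce to results of this kind, and need further arguments for $\omega$-words~\cite{AABEIL08,CMP22}. Our translation is direct and treats finite and infinite words together. Its ingredients are classical. Types are composed along paths as in~\cite{HT87,MR03}, and path quantifiers are traded for until and since, as first done by Schlingloff~\cite{Sch92}.

Closest to our lower bound are the results of Rabinovich and Maoz~\cite{RM01} and of Benedikt and Ley~\cite{BL16}. They show that tree logics \emph{without} upward operators are incomplete when their path formulas have bounded complexity. We allow all four directions, so the logic is complete, and we measure the depth that this completeness requires. We also borrow the encoding of large numbers by shallow trees from~\cite{FG04,DGKS07}, where it is used to bound running times and formula sizes.

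\section{First-Order Completeness with Bounds}
\label{sec:completeness}

We translate FO into a temporal logic on binary trees, which we call BTL, and BTL into POTL. The atoms of BTL are the labels and the propositions $\fm{left}$ and $\fm{right}$, which hold at left and at right children. Its only operators are a strict until $\BU$ towards descendants and a strict since $\BS$ towards ancestors. In particular, $\bot\BU\varphi$ says that some child satisfies $\varphi$, and $\bot\BS\varphi$ says that the parent does.

\subsection{From Binary Trees to POTL}

\begin{lem}
\label{lem:btl}
For every BTL formula of depth $d$ and size $m$ there is a POTL formula of depth at most $c(d+1)$ and size at most $c^m$ with the following property. For all finite and infinite OP words $w$, it holds at $i$ in $w$ iff the BTL formula holds at $i$ in $B(w)$.
\end{lem}
\begin{proof}
It suffices to express each atom and each operator by a fixed formula. We first express \xuntil{} on $T_w$, by a variant of the translation in~\cite{CMP19}. Put
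\begin{align*}
\fm{ch}\,\varphi&:=\nx^d\varphi\lor\chi_F^d\varphi, &
\fm{pa}\,\varphi&:=\bk^d\varphi\lor\chi_P^d\varphi, &
\fm{sib}\,\varphi&:=\fm{pa}\,\fm{ch}\,\varphi,\\
\fm{fst}&:=\bk^d\top, &
\fm{mid}&:=\top\PU{u}{H}\top, &
\fm{eq}&:=\chi_P^d\top\land\neg\fm{mid}.
\end{align*}
By Lemma~\ref{lem:tree}, the downward steps are the edges of $T_w$. So $\Downarrow(\varphi,\psi)$ is $\fm{ch}(\varphi\PU{d}{\chi}\psi)$, and $\Uparrow(\varphi,\psi)$ is $\fm{pa}(\varphi\PS{d}{\chi}\psi)$. The children of an inner node are one $\fm{fst}$ node, then a possibly empty $u$-list of $\fm{mid}$ nodes, and then at most one $\fm{eq}$ node. Therefore $\Rightarrow(\varphi,\psi)$ is
\begin{align*}
&\nx_H^u(\varphi\PU{u}{H}\psi)\;\lor\;\big(\fm{fst}\land\fm{sib}(\neg\bk_H^u\top\land(\varphi\PU{u}{H}\psi))\big)\\
&\lor\;\Big(\fm{sib}(\fm{eq}\land\psi)\land\big((\fm{fst}\land\neg\fm{sib}(\fm{mid}\land\neg\varphi))\lor(\fm{mid}\land\neg\nx_H^u(\top\PU{u}{H}\neg\varphi))\big)\Big).
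\end{align*}
The three disjuncts cover the paths from $\fm{mid}$ to $\fm{mid}$, those from $\fm{fst}$ to $\fm{mid}$, and those ending in $\fm{eq}$. For $\Leftarrow$, exchange $\fm{fst}$ with $\fm{eq}$, and the future hierarchical operators with the past ones.

Now $\fm{left}$ is $\fm{fst}$ and $\fm{right}$ is $\chi_P^d\top$. The proper ancestors of a node in $B(w)$ are, in $T_w$, its left siblings, its parent, the left siblings of its parent, and so on. Let $\alpha:=\neg{\Leftarrow}(\top,\neg\varphi)$, $\beta:={\Leftarrow}(\varphi,\psi)$ and $\delta:={\Downarrow}(\varphi\land\alpha,\psi\land\alpha)$. Then
\[
\varphi\BS\psi\equiv\beta\lor\big(\alpha\land{\Uparrow}(\varphi\land\alpha,\psi\lor(\varphi\land\beta))\big),
\qquad
\varphi\BU\psi\equiv\delta\lor{\Rightarrow}(\varphi,\psi\lor(\varphi\land\delta)).\qedhere
\]
\end{proof}

\subsection{Paths with Values in an Aperiodic Monoid}

A finite monoid $S$ is \emph{aperiodic} if $s^m=s^{m+1}$ for all $s\in S$ and all large $m$. Elements $s$ and $s'$ are \emph{$\mathcal R$-equivalent} if $sS=s'S$. We need the following weak form of a bound by Wilke.

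\begin{thm}[\cite{Wilke99}]
\label{thm:wilke}
There is an absolute constant $c$ such that the set of nonempty finite words accepted by a counter-free deterministic automaton with $m$ states and $m'$ letters is defined by a future LTL formula of size at most $\exp_c(m+m')$.
\end{thm}

\begin{lem}
\label{lem:path}
Let $S$ be a finite aperiodic monoid, and let $\mu_s,\gamma_s$, for $s\in S$, be BTL formulas of size at most $L$. Suppose that each node $z$ satisfies $\mu_s$ for exactly one element $s=\mu(z)$, which is $1$ at the root. For $x\sqsubseteq y$, let $\mu(x,y)$ be the product, from top to bottom, of the elements $\mu(z)$ with $x\sqsubset z\sqsubseteq y$. The following properties have BTL formulas of size at most $L\cdot\exp_c(|S|)$:
\begin{enumerate}
\item at $y$: $\mu(\mathit{root},y)=s$, for a given $s$;
\item at $x$: some $y\sqsupseteq x$ satisfies $\gamma_{\mu(x,y)}$.
\end{enumerate}
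\end{lem}
\begin{proof}
Read the branch from $y$ to the root with the automaton that has state set $S$, starts in $1$, and multiplies on the left. It is counter-free, so Theorem~\ref{thm:wilke}, with $\BS$ in place of until, gives (1). It remains counter-free if the state $s$ is made absorbing. So we also get a formula $\pi_s$ that holds at $y$ iff $\mu(x,y)=s$ for some $x\sqsubseteq y$.

\emph{Each node satisfies $\pi_s$ for at most one $s$ in each $\mathcal R$-class.} Indeed, suppose that $\pi_s$ and $\pi_{s'}$ hold at $y$, and that $sS=s'S$. The two witnesses lie on one branch, so without loss of generality $s=us'$ for some $u$. Also $s'=sv$ for some $v$. Then $s=usv=u^msv^m$ for all $m$, and for large $m$ we get $s'=u^msv^{m+1}=s$.

Write $[s]$ for the $\mathcal R$-class of $s$. For each class $\rho$ define
\begin{align*}
\fm{stay}_\rho&:=\bigvee_{s\in\rho,\;sa\in\rho}\big(\mu_a\land(\bot\BS\pi_s)\big),\\
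\fm{end}_\rho&:=\bigvee_{s\in\rho}\Big(\pi_s\land\big(\gamma_s\lor\bigvee_{sa\notin\rho}\bot\BU(\mu_a\land\Psi_{[sa]})\big)\Big),\\
\Psi_\rho&:=\fm{end}_\rho\lor\big(\fm{stay}_\rho\BU(\fm{stay}_\rho\land\fm{end}_\rho)\big),
\end{align*}
where $a$ ranges over $S$. If $sa\notin[s]$ then $saS\subsetneq sS$. So the recursion has depth at most $|S|$, and the size bound holds.

We claim that, if $\pi_s$ holds at $x$ and $s\in\rho$, then $\Psi_\rho$ holds at $x$ iff some $y\sqsupseteq x$ satisfies $\gamma_{s\mu(x,y)}$. We argue by induction along the recursion. Put $s_z=s\mu(x,z)$ for $z\sqsupseteq x$, and note that $\pi_{s_z}$ holds at $z$. By the uniqueness property and induction along the path, $\fm{stay}_\rho$ holds at all $z'$ with $x\sqsubset z'\sqsubseteq z$ iff $s_z\in\rho$. For such a $z$, again by uniqueness, $\fm{end}_\rho$ says that $\gamma_{s_z}$ holds at $z$, or that $\Psi_{[s_{z'}]}$ holds at a child $z'$ with $s_{z'}\notin\rho$. By the induction hypothesis, the latter means that some $y\sqsupseteq z'$ satisfies $\gamma_{s_y}$. The two alternatives cover the nodes $y$ with $s_y\in\rho$ and with $s_y\notin\rho$, respectively. This proves the claim. Since $\pi_1$ holds everywhere, $\Psi_{[1]}$ expresses (2).
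\end{proof}

\subsection{Translation of First-Order Logic}

Fix $\ell$. Consider binary trees and contexts in which some variables are assigned to nodes, the hole being named by a constant. Two of them have the same \emph{$j$-type} if they satisfy the same formulas of $\FO_{j,\ell}$. The empty tree has a type of its own. Equality of $j$-types is characterized by the Ehrenfeucht--Fra\"iss\'e game with $j$ rounds of at most $\ell$ pebbles. We use three standard consequences; cf.~\cite{HT87,MR03}.
\begin{enumerate}
\item[(C1)] If a tree or context is assembled from single nodes, trees and contexts, its $j$-type is determined by their $j$-types and their arrangement.
\item[(C2)] For a context $C$ without variables, $C^m[t]$ and $C^{m+1}[t]$ have the same $j$-type when $m$ is large.
\item[(C3)] Let a tree consist of a finite or infinite path from the root, with subtrees hanging off it. Let $W$ be the word that records, for each node of the path, its label, the side on which the path continues, and the sides and $j$-types of its hanging subtrees. For a node $x$, let $z$ be the last node of the path with $z\sqsubseteq x$. The $j$-type of the tree with $x$ marked is determined by the $j$-type of $(W,z)$ and, if $x\neq z$, by the side and $j$-type of the hanging subtree with $x$ marked.
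\end{enumerate}
For (C1), Duplicator plays separately in corresponding pieces. For (C2) and (C3), she chooses the piece by her strategy on the linear order of pieces, and then answers inside it.

\begin{lem}
\label{lem:count}
For $j\le n$, there are at most $\exp_{n+c}(\ell)$ $j$-types with variables among $y_1,\dots,y_\ell$.
\end{lem}
\begin{proof}
Let $\tau_j\ge2$ be the number of $j$-types of trees and contexts without variables, so that $\tau_0\le c$. Cut a tree or context at the assigned nodes, at the hole, and at their least common ancestors. These are at most $2\ell+1$ nodes, and they leave at most $4\ell+3$ pieces without variables. By (C1) there are at most $(c\ell\tau_j)^{c\ell}\le\tau_j^a$ types with variables, where $a=O(\ell^2)$.

A $(j+1)$-type without variables is determined by the set of $j$-types obtained by assigning $y_1,\dots,y_\ell$. Hence $\tau_{j+1}\le2^{\tau_j^a}$. The numbers $g_j=2a\tau_j^a$ then satisfy $g_{j+1}\le2a\cdot2^{g_j/2}\le2^{g_j}$. So $g_j\le\exp_n(g_0)\le\exp_{n+c}(\ell)$.
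\end{proof}

\begin{thm}
\label{thm:upper}
For every OPM there is a constant $c$ such that every $\varphi(x)\in\FO_{n,\ell}$ is equivalent, on all finite and infinite OP words, to a POTL formula of size at most $\exp_{n+c}(\ell)$.
\end{thm}
\begin{proof}
By \eqref{eq:inter}, after increasing $n$ by a constant we may assume that $\varphi$ speaks of the binary tree $B=B(w)$. By Lemma~\ref{lem:btl} it suffices to translate it into BTL.

Let $Y=\{y_1,\dots,y_\ell\}$. For $j\le n$ and $Z\subseteq Y$, let $Q_{j,Z}$ be the set of $j$-types of nonempty trees with an assignment of $Z$. For each $q\in Q_{j,Z}$ we build a formula $\theta_q$ that holds at $x$ iff some assignment of $Z$ in $B_x$ has type $q$. We proceed by induction on $j$ and, for fixed $j$, on $|Z|$.

Let $Z=\emptyset$. If $j=0$, take $\theta_q=\top$. If $j>0$, then $\theta_q$ is a conjunction of formulas $\theta_{q'}$ and $\neg\theta_{q'}$ with $q'\in Q_{j-1,Y}$.

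Let $Z\neq\emptyset$. By (C1), each context without variables induces a map from $Q_{j,Z}$ to itself. These maps form a monoid $S$, with $(ss')(q)=s(s'(q))$, and $S$ is aperiodic by (C2). For a node $z$ other than the root, take the subtree of its parent and replace $B_z$ by a hole. Let $\mu(z)$ be the map induced by this context. It is determined by the side of $z$, the label of its parent, and the $j$-type of the subtree of its sibling. So suitable formulas $\mu_s$ can be written with the formulas $\theta_{q'}$, $q'\in Q_{j,\emptyset}$. For $x\sqsubseteq y$, the map $\mu(x,y)$ sends the type of an assignment in $B_y$ to its type in $B_x$.

Call an assignment in $B_y$ \emph{split} if $y$ is the least common ancestor of the assigned nodes. Then each child's subtree receives a proper subset of $Z$. By (C1), the type of a split assignment is determined by the label of $y$, the variables assigned to $y$, and the types in the two subtrees. The induction hypothesis therefore gives a formula $\fm{split}_{q'}$ saying that some split assignment has type $q'$. Every assignment in $B_x$ is split in some $B_y$ with $y\sqsupseteq x$. So we obtain $\theta_q$ from Lemma~\ref{lem:path}(2), with $\gamma_s:=\bigvee_{s(q')=q}\fm{split}_{q'}$.

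Finally, take $j=n$ and $Z=\{y_1\}$. The type of $B_x$ with $y_1$ assigned to $x$ is determined by the label of $x$ and the $n$-types of its two subtrees. Applying $\mu(\mathit{root},x)$ gives the $n$-type of $(B,x)$, which decides $\varphi(x)$. Lemma~\ref{lem:path}(1) thus yields the required formula.

The construction has $(n+1)(\ell+1)+1$ stages. In each of them $|S|\le|Q_{j,Z}|^{|Q_{j,Z}|}$. By Lemmas~\ref{lem:path} and~\ref{lem:count}, each stage multiplies the maximal size by at most $\exp_{n+c}(\ell)$. The product of these factors has the same form, with a larger $c$.
\end{proof}

\subsection{Words of Bounded Strahler Number}

Here we need Kamp's theorem with a bound on depth that does not depend on the alphabet. The next lemma serves only as a tool. We prove it in Appendix~\ref{app:words} to keep the paper self-contained, and claim neither priority nor the best constant.

\begin{lem}
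\label{lem:words}
On ordinary finite words and $\omega$-words over any finite alphabet, every FO formula $\varphi(x)$ of quantifier rank $k$ is equivalent to a formula with strict until and since of depth less than $2^{k+1}$.
\end{lem}

\begin{thm}
\label{thm:strahler}
For every OPM there is a constant $c$ with the following property. For all $s\ge1$, every FO formula $\varphi(x)$ of quantifier rank $k$ is equivalent, on the finite and infinite OP words with $\St(w)\le s$, to a POTL formula of depth at most $c\,s\,2^k$.
\end{thm}
\begin{proof}
As before we pass to $B=B(w)$, increase $k$ by a constant, and translate into BTL. Types are $k$-types with $\ell=1$. The property $\St(x)\ge i$ is defined by
\[
\sigma_1:=\top,\qquad\sigma_{i+1}:=\beta_i\lor(\top\BU\beta_i),\quad\text{where}\quad\beta_i:=(\bot\BU(\fm{left}\land\sigma_i))\land(\bot\BU(\fm{right}\land\sigma_i)).
\]
Call a node \emph{heavy} if it has the same Strahler number as its parent. This is expressed by $\fm{hv}:=\bigvee_{i\le s}(\sigma_i\land(\bot\BS\neg\sigma_{i+1}))$, which has depth $O(s)$. A node has at most one heavy child, so the edges leading to heavy nodes partition $B$ into \emph{heavy paths}. Until and since along a heavy path are
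\[
(\fm{hv}\land\psi)\BU(\fm{hv}\land\psi')\qquad\text{and}\qquad\fm{hv}\land\big((\fm{hv}\land\psi)\BS\psi'\big).
\]

Let $W_z$ be the word that (C3) associates with the heavy path through $z$. By induction on $i\le s$, we define the type of $(W_z,z)$, at all nodes $z$ with $\St(z)\le i$, by formulas of depth $O(s)+i(2^{k+1}+1)$. The root $u$ of a subtree hanging off such a path has $\St(u)<i$, and it is the top of its own heavy path. By (C3), the type of $B_u$ is determined by that of $(W_u,u)$. So the letters of $W_z$ are definable with one operator more than in the previous step. Lemma~\ref{lem:words} then adds less than $2^{k+1}$ to the depth, however many letters there are.

The branch from the root to a node $x$ meets $r\le s$ heavy paths. Let $z_1,\dots,z_r=x$ be its last nodes on them. By repeated use of (C3), the type of $(B,x)$ is determined by the types of the $(W_{z_i},z_i)$ and by the sides of the tops of these paths. From any node, the formula
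\[
(\neg\fm{hv}\land\psi)\lor\big(\fm{hv}\land(\fm{hv}\BS(\neg\fm{hv}\land\psi))\big)
\]
tests $\psi$ at the top of its heavy path, and one more $\BS$ reaches the parent of the top. Collecting all the data thus adds $O(s)$ to the depth.
\end{proof}

A tree of Strahler number $s$ has at least $2^s-1$ nodes. Hence we obtain

\begin{cor}
For every OPM, on OP words of length at most $m$, with $m\ge2$, every FO formula $\varphi(x)$ of quantifier rank $k$ has a POTL equivalent of depth $O(2^k\log m)$.
\end{cor}

\section{Optimality}
\label{sec:lower}

We first build two finite unlabeled ordered trees $T$ and $T^-$. An FO sentence with few quantifiers separates them, but shallow \xuntil{} formulas do not. We then encode these trees as OP words.

The sentence asks for paths on which $N+1$ letters make their first appearances in increasing order. This can be checked with one until per letter. It could be checked at small depth if since operators were able to locate the start of the path. We hide the start by surrounding it with factors in which every possible history occurs.

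\subsection{The Two Trees}

\noindent\textbf{Codes of letters.}
Let $\mathcal G_0$ consist of the $\ell$ trees made of a root with $0,\dots,\ell-1$ children, all leaves. For each subset of $\mathcal G_h$, let $\mathcal G_{h+1}$ contain one tree whose immediate subtrees are the members of this subset, in some order. Then $|\mathcal G_h|=\exp_h(\ell)$. For each $g\in\mathcal G_h$, a formula of $\FO_{h+1,\ell}$ recognizes $g$ among the subtrees that belong to $\mathcal G_h$. For $h=0$ it counts the children. For $h>0$ it says which members of $\mathcal G_{h-1}$ occur at the children.

Fix $h$ with $N:=\exp_h(\ell)-1\ge4$, and write $\mathcal G_h=\{g_1,\dots,g_{N+1}\}$. We call $1,\dots,N+1$ \emph{letters}, and $g_a$ the \emph{code} of $a$.

\smallskip\noindent\textbf{Generic words.}
Write $u\equiv_k v$ if the ordinary finite words $u,v$ satisfy the same FO sentences of rank $k$. This is a congruence with a finite aperiodic quotient. Let $K=2N+3$, let $A_j=\{1,\dots,j\}$, and let $R$ be the number of $\equiv_K$-classes of $A_N^*$.

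\begin{lem}
\label{lem:generic}
For $2\le j\le N$ there is a word $e_j\in A_j^*$ with first letter $j$ such that, for all $u,v\in A_j^*$:
\begin{enumerate}
\item $e_jue_j\equiv_Ke_j$;
\item $e_jue'\equiv_Ke_jv$ for some nonempty proper prefix $e'$ of $e_j$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $u_1,\dots,u_m$ represent all classes of $A_j^*$, and let $f=u_1\cdots u_m$. The class of $f$ lies in the minimal ideal of the quotient monoid. So $fuf$ and $f$ are $\mathcal H$-equivalent for every $u$, and aperiodicity gives $fuf\equiv_Kf$~\cite{Pin86}. Put $e_j=j\,fu_1fu_2\cdots fu_mf$. Then $e_j\equiv_Kjf$, and (1) follows. For (2), choose $i$ with $v\equiv_Ku_i$, and let $e'=j\,fu_1\cdots fu_i$. Both sides are then equivalent to $jfu_i$.
\end{proof}

\noindent\textbf{The graph.}
The trees are unfoldings of finite graphs. Each vertex, or \emph{state}, has a \emph{level}. There are three kinds of states.
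\begin{itemize}
\item There is one \emph{line state} for each position of the word
\[
\underbrace{e_N\,e_{N-1}\cdots e_2}_{\text{descending}}\;\;1\;\;\underbrace{e_2\cdots e_{N-1}\,e_N}_{\text{ascending}}\;\;(N+1),
\]
and it carries the letter at this position. The states in both copies of $e_j$ have level $j$. The \emph{middle} state, between the two copies of $e_2$, has level $1$. The last state has level $N+1$. The first state of the ascending copy of $e_j$ is the \emph{entry} of level $j$, and its letter is $j$.
\item There is a \emph{free state} $(j,r,a)$, with level $j$ and letter $a$, for all $2\le j\le N$, $1\le r\le R$ and $1\le a\le j$.
\item The nodes of $g_1,\dots,g_{N+1}$ are \emph{code states}. They have level $N+1$ and no letter.
\end{itemize}
Line states and free states are called \emph{main} states. The edges go
\begin{enumerate}
\item[(E1)] from each line state to the next one;
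\item[(E2)] from $(j,r,a)$ to every $(j,r+1,a')$;
\item[(E3)] from each main state of level $j$ to all free states of level at least $j+1$, and to all entries of level at least $j+2$;
\item[(E4)] from each main state with letter $a$ to the root of $g_a$, and along the edges of the codes.
\end{enumerate}
The graph is acyclic. Let $T$ be its unfolding from the first line state, with children duplicated and ordered as follows. The first child of a node in a main state is the root of the code of its letter, and the codes keep their own order. Then comes one \emph{block} for each letter $a=1,\dots,N+1$. This block lists the successor states with letter $a$ by decreasing level, with ties broken by a fixed order on all states. It then lists them again in the reverse order. The \emph{side} of a child tells in which half of its block it lies. The root and the code nodes have a dummy side.

The tree $T^-$ is obtained in the same way after deleting the (E1)-edge that leaves the middle state. We attribute to each node the letter of its state and the level, written $\lev$. This is only for the analysis, as the trees themselves carry no labels. We shall often use the following observation.
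\begin{enumerate}
\item[(L)] Along a branch, levels do not increase as long as the branch follows the line from the root towards the middle state, and they never decrease afterwards. The letter of a main node is at most its level.
\end{enumerate}

\subsection{A Separating Sentence}

\begin{lem}
\label{lem:sentence}
Some sentence in $\FO_{h+c,\ell}$ is true in $T$ and false in $T^-$, where $c$ is an absolute constant.
\end{lem}
\begin{proof}
A node is a main node iff neither it nor any of its ancestors is a first child. Its letter is read from the subtree of its first child. Call a main node $z$ with letter $a$ \emph{good} if there is a downward path, starting with $z$ and ending with the letter $N+1$, on which each occurrence of a letter $b>a$ is preceded by an occurrence of $b-1$. The sentence says:
\begin{center}
some node has a good child with letter $2$ and a good child with letter $3$.
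\end{center}
It adds a constant number of nested quantifiers to the formulas that recognize the codes.

Every entry is good, as the rest of the line shows. In $T$, the entries of levels $2$ and $3$ are successors of the middle state. So the sentence holds.

No free node is good. A path from it to the letter $N+1$ must at some point take an (E3)-edge to an entry, say of level $i$. By (L), all earlier letters on this path are at most $i-2$. So the letter $i$ violates the condition.

Now consider $T^-$. Apart from free and code states, a main state of level at least $2$ has as successors only entries with letters at least $4$, and at most one further line state. Apart from free and code states, the middle state has as successors only entries with letters at least $3$. So the sentence fails.
\end{proof}

\subsection{Indistinguishability}

Put $H_d=N-3d$, and consider only those $d\ge0$ with $H_d\ge1$. All nodes below range over both $T$ and $T^-$. The \emph{$d$-color} of a node $x$ is its letter if $\lev(x)\le H_d$. Otherwise it is the pair formed by its state and its side. Note that the $(d+1)$-color determines the $d$-color.

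Let $\lambda_d(x)$ be the $\equiv_{2d+3}$-class of the word of $d$-colors on the branch from the root to $x$, both included. Since $2d+3\ge3$, it determines the last two colors of this word. Since $2d+3\le K$, we may replace factors by $\equiv_K$-equivalent ones. Moreover, $\lambda_d$ of a child is determined by its $d$-color and by $\lambda_d$ of its parent.

A downward path $z'_0,\dots,z'_{t'}$ \emph{matches} a downward path $z_0,\dots,z_t$, where $t,t'\ge1$, if
\[
\lambda_d(z'_{t'})=\lambda_d(z_t)\qquad\text{and}\qquad\{\lambda_d(z'_i)\mid0<i<t'\}\subseteq\{\lambda_d(z_i)\mid0<i<t\}.
\]
Matches of consecutive paths concatenate to a match.

\begin{lem}
\label{lem:down}
Let $H_{d+1}\ge1$ and $\lambda_{d+1}(x)=\lambda_{d+1}(x')$. Then every downward path $x=z_0,\dots,z_t$ with $t\ge1$ is matched by a downward path from $x'$.
\end{lem}
\begin{proof}
Write $H=H_{d+1}$. The $d$-color of every node of level at most $H+3$ is its letter. We have $\lambda_d(x)=\lambda_d(x')$. Either $x$ and $x'$ both have level at most $H$, or they have the same state.

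If two nodes have the same $\lambda_d$ and the same state of level at least $2$, a step from one can be \emph{copied} from the other, by choosing the same state and side. The results again have the same $\lambda_d$. So if $\lev(x)>H$, we copy the path until it ends or reaches level $H$ or less. We may therefore assume that $\lev(x),\lev(x')\le H$, and from now on we only use $\lambda_d(x)=\lambda_d(x')$. Let $e=e_{H+2}$.

\emph{Case 1: the path runs through the whole ascending copy of $e$.}
By (E3), the entry of level $H+2$ is a successor of the state of $x'$. From $x'$ we go to this entry and follow the ascending copy of $e$ to its end.

By (L), the branch to $x$ contains the whole descending copy of $e$. Its color word is therefore $\alpha eu_0$, for some $\alpha$ and some $u_0\in A_{H+2}^*$. Likewise, the color word of the node that precedes the entry on the given path is $\alpha eu$, with $u\in A_{H+2}^*$. Along the ascending copy of $e$, the values of $\lambda_d$ are thus the classes of the words $\alpha eue'$ on the given path, and of the words $\alpha eu_0e'$ on the new one. Here $e'$ ranges over the nonempty prefixes of $e$.

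By Lemma~\ref{lem:generic}(1), the two final values agree. By Lemma~\ref{lem:generic}(2), each value on the new path occurs on the given path inside this copy of $e$, before its end. So we have matched the given path up to the end of this copy, and we have reached the same state. The rest is copied, which is possible because levels no longer decrease.

\emph{Case 2: it does not.}
Let $z_s$ be the last node of the path with level at most $H+2$, and let $j=\max(H+1,\lev(z_s))$. By (L), the nodes $z_1,\dots,z_s$ have level at most $j$, and their $d$-colors form a word over $A_j$.

Suppose $s\ge1$. As long as two distinct nonempty prefixes of this word are $\equiv_K$-equivalent, delete the factor between their ends. We obtain an equivalent word $a_1\cdots a_r$ with $1\le r\le R$. Each of its nonempty proper prefixes is equivalent to a nonempty proper prefix of the original word. Since $j>H$, there is a path from $x'$ through the free states $(j,1,a_1),\dots,(j,r,a_r)$, and it matches $z_0,\dots,z_s$. Let $z'$ be its last node. If $s=0$, let $z'=x'$. In both cases $\lambda_d(z')=\lambda_d(z_s)$, the two nodes have the same letter, and $\lev(z')\le j$.

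If $s=t$ we are done. Otherwise, the edge from $z_s$ to $z_{s+1}$ goes from a level at most $H+2$ to a level $i\ge H+3$. It is not an (E2)-edge. An (E1)-edge of this kind leaves the last state of the ascending copy of $e$. That copy can only be entered at its first state, so we would be in Case~1. There remain three possible targets, and each is also a successor of the state of $z'$:
\begin{itemize}
\item the root of a code, because $z'$ and $z_s$ have the same letter;
\item a free state, because $i>j$;
\item an entry, because $i\ge H+3$ and $i\ge\lev(z_s)+2$ give $i\ge j+2$.
\end{itemize}
We take this step with the same side, and copy the rest.
\end{proof}

To \emph{collapse} a word is to replace each maximal run of equal symbols by one symbol.

\begin{lem}
\label{lem:side}
Let $H_{d+1}\ge1$ and $\lambda_{d+1}(x)=\lambda_{d+1}(x')$, where $x$ and $x'$ are not roots. Then the $d$-colors of the right siblings of $x$, and those of the right siblings of $x'$, collapse to the same word. The same holds for left siblings.
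\end{lem}
\begin{proof}
Write $H=H_{d+1}$. The nodes $x,x'$ have the same $(d+1)$-color, and so do their parents $y,y'$. If $x$ and $y$ both have level greater than $H$, then $y$ and $y'$ have the same list of children states and sides, and $x,x'$ occupy the same place in it. The claim is then clear.

Otherwise, $y$ and $y'$ have the same letter, and both have level at most $H+1$, because an edge lowers the level by at most one. Call a child \emph{high} if its level is at least $H+3$, and \emph{low} otherwise. The high children of $y$ are the root of its code and the two copies of every free state and every entry of level at least $H+3$. Those of $y'$ are the same, in the same order.

The low children with letter $a$ lie together in the center of block $a$. Here $a\le H+2$ and $H+3\le N$, so this block contains free states of level $H+3$. The low children are therefore flanked on both sides by high children of level $H+3$. All these nodes have $d$-color $a$. Hence deleting the low children from the right siblings of a child, or from its left siblings, does not change the collapsed word.

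Finally, either $x$ and $x'$ are both high, with the same state and side, or they are both low, with the same letter. In both cases they have the same high siblings to their right, and the same to their left.
\end{proof}

\begin{prop}
\label{prop:indist}
If $3d<N$, the roots of $T$ and $T^-$ satisfy the same \xuntil{} formulas of depth at most $d$.
\end{prop}
\begin{proof}
The roots have the same $\lambda_d$. So it suffices to show, by induction on $d$, that nodes with the same $\lambda_d$ satisfy the same formulas of depth at most $d$. For $d=0$ this is trivial, since there are no labels. Let $\lambda_{d+1}(x)=\lambda_{d+1}(x')$, and let $\varphi,\psi$ have depth at most $d$.

By the induction hypothesis and Lemma~\ref{lem:down}, used in both directions, $x$ and $x'$ agree on $\Downarrow(\varphi,\psi)$.

By the induction hypothesis, the truth of $\varphi$ or $\psi$ at an ancestor is expressed by a sentence of rank $2d+3$ on the corresponding prefix of the color word. So $\Uparrow(\varphi,\psi)$ is expressed by a sentence of rank $2d+5$ on the word of $(d+1)$-colors, and $x,x'$ agree on it.

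In the same way, $\lambda_{d+1}$ determines whether a node is a root and, if it is not, $\lambda_d$ of its parent. For a sibling of $x$ or of $x'$, the value of $\lambda_d$ is thus one and the same function of its $d$-color. So is the truth of $\varphi$ and $\psi$. The truth of $\Rightarrow(\varphi,\psi)$ and $\Leftarrow(\varphi,\psi)$ is unaffected by collapsing the word of siblings, so Lemma~\ref{lem:side} completes the proof.
\end{proof}

\subsection{Back to OP Words}

\begin{lem}
\label{lem:transfer}
Let $M$ be expansive, and let $AP$ contain a normal proposition $\mathrm p$. There are a constant $c$ and a map $X\mapsto w_X$, from finite unlabeled ordered trees to finite OP words, such that:
\begin{enumerate}
\item for every sentence of $\FO_{n,\ell}$ on trees, some sentence of $\FO_{n+c,\ell}$ holds in $w_X$ exactly when the former holds in $X$;
\item for every POTL formula $\psi$ of depth $d$ and each $i\in\{0,1\}$, some \xuntil{} formula of depth at most $c(d+1)$ holds at the root of $X$ exactly when $(w_X,i)\models\psi$.
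\end{enumerate}
\end{lem}
\begin{proof}
Take $E,C,t$ from Lemma~\ref{lem:pump}(1). Neither $C$ nor $t$ contains $\#$, since both can be repeated. As $M$ ignores $\mathrm p$, we may assume that $\mathrm p$ holds at the roots of $C$ and $t$, and nowhere else in $E$, $C$ and $t$. For a node $x$ of $X$, put
\[
\langle x\rangle=C[\langle\text{first child of }x\rangle,\langle\text{next sibling of }x\rangle],
\]
where a missing argument is replaced by $t$. Define $w_X$ by $B(w_X)=E[\langle\text{root of }X\rangle]$.

(1) Identify $x$ with the root of $\langle x\rangle$. The nodes of $X$ are then the $\mathrm p$-nodes of $B(w_X)$ that have a proper descendant satisfying $\mathrm p$. Each of them has exactly two nearest such descendants. The left one stands for its first child and the right one for its next sibling, when these exist. So the binary encoding of $X$, and hence $X$, is defined in $B(w_X)$ by fixed FO formulas. By \eqref{eq:inter} the same is true in $w_X$. Relativize the quantifiers of the sentence, and substitute these definitions for its atoms.

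(2) Each position of $w_X$ is a pair $(x,u)$, where $x$ is a node of $X$ and $u$ belongs to a fixed finite set $U$. Namely, $u$ is a node of $C$; or of one copy of $t$, if $x$ has no child; or of a second copy of $t$, if $x$ has no next sibling; or of $E$, if $x$ is the root. The label of $(x,u)$ depends only on $u$. For given $u,u'$, the existence of $(x,u)$ and the relations of $B(w_X)$ between $(x,u)$ and $(x',u')$ are FO-definable in $X$. By \eqref{eq:inter}, so are $<$ and $\chi$.

By induction on $\psi$ we build \xuntil{} formulas $\psi_u$, for $u\in U$, that hold at $x$ iff $(x,u)$ exists and satisfies $\psi$. Atoms need constant depth, and Boolean connectives need no more than that or the depth of their arguments. Each temporal operator is FO-definable. So its truth at $(x,u)$ is expressed in $X$ by a fixed FO formula, with one unary predicate for each argument and each element of $U$. Theorem~\ref{thm:marx} turns this into a fixed \xuntil{} formula, into which we substitute the formulas for the arguments. There are finitely many operators, so each adds at most a constant to the depth. Finally, positions $0$ and $1$ are pairs $(\text{root},u)$ with $u$ independent of $X$.
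\end{proof}

\subsection{Concluding Proof}

\begin{thm}
\label{thm:main}
Let $AP$ contain a normal proposition, and let $M$ be an OPM. There is a constant $c$ such that the following holds for all $n,k\ge c$ and $\ell\ge1$.
\begin{enumerate}
\item If $M$ is expansive, then
\[
\exp_{n-c}(\ell)\le D_M(n,\ell)\le S_M(n,\ell)\le\exp_{n+c}(\ell).
\]
In particular, $\tow(k-c)\le D_M(k,1)\le\tow(k+c)$.
\item If $M$ is not expansive and has infinitely many finite OP words, then
\[
2^k/c\le D_M(k,1)\le c\,2^k.
\]
\item If $M$ has finitely many finite OP words, then $D_M(k,1)\le c$.
\end{enumerate}
It is decidable which case applies. The lower bounds already hold for sentences on finite words, with the POTL formula evaluated only at position $0$, or only at position $1$.
\end{thm}
\begin{proof}
(1) The upper bound is Theorem~\ref{thm:upper}. By Lemmas~\ref{lem:sentence} and~\ref{lem:transfer}(1), a sentence of $\FO_{h+c_1,\ell}$ separates $w_T$ from $w_{T^-}$, for a constant $c_1$. Suppose that a POTL formula of depth $d$ separates them at position $0$ or at position $1$. By Lemma~\ref{lem:transfer}(2) and Proposition~\ref{prop:indist}, for a constant $c_2$ we have
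\[
3c_2(d+1)\ge N=\exp_h(\ell)-1.
\]
Once $h$ exceeds a constant, this gives $d\ge\exp_{h-1}(\ell)$. Take $h=n-c_1$.

(2) The upper bound follows from Lemma~\ref{lem:pump}(2) and Theorem~\ref{thm:strahler}. For the lower bound, take the words $w_m$ with $B(w_m)=E[C^m[t]]$ from Lemma~\ref{lem:pump}(3). Let $\mathrm p$ hold exactly at the roots of the copies of $C$. By the usual halving, a sentence of rank $k$ says that at least $2^k-1$ positions satisfy $\mathrm p$. It separates $w_{2^k-1}$ from $w_{2^k-2}$.

The proof of Lemma~\ref{lem:transfer}(2) applies with $X$ a path of $m$ nodes, with $E$ attached to its root and $t$ to its leaf. So a separating POTL formula of depth $d$ gives an \xuntil{} formula of depth $d'\le c(d+1)$ that separates the roots of two paths with at least $2^k-2$ nodes. On paths with at least $2d'+1$ nodes, the truth of a formula of depth $d'$ at a node depends only on its numbers of proper ancestors and proper descendants, both truncated at $d'$. This follows by induction on $d'$, since until and since are unaffected by collapsing. Hence $2d'+1>2^k-2$.

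(3) There are no OP $\omega$-words, and only finitely many sets of pointed words can be defined. Each FO-definable one has a POTL formula by Theorem~\ref{thm:upper}.

Expansiveness is decidable by Lemma~\ref{lem:pump}, and so is the finiteness of the regular tree language $\mathcal B$.
\end{proof}

\begin{cor}
\label{cor:any}
Let $M$ be expansive and let $AP$ contain a normal proposition. In every temporal logic on OP words with finitely many FO-definable operators, defining all sentences of $\FO_{n,\ell}$ on finite words requires depth $\exp_{n-O(1)}(\ell)$, if it is possible at all. The same lower bound holds for \xuntil{} on finite unlabeled ordered trees.
\end{cor}

\begin{cor}
\label{cor:length}
Under the same assumptions, the POTL depth needed for an FO sentence is not bounded by any elementary function of the length of the sentence.
\end{cor}

For Corollary~\ref{cor:any}, note that Lemma~\ref{lem:transfer} uses nothing about POTL except that it has finitely many FO-definable operators. The statement on trees is Lemma~\ref{lem:sentence} together with Proposition~\ref{prop:indist}.

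For Corollary~\ref{cor:length}, take $\ell=1$. Order $\mathcal G_{h+1}$ by putting $g<g'$ iff the largest member of $\mathcal G_h$ that occurs at a child of exactly one of the two roots occurs in $g'$. This definition uses the order on $\mathcal G_h$ a constant number of times, so it is an FO formula of length $2^{O(h)}$. Number the codes in this order. All letters occur in both $T$ and $T^-$. So the predecessor of a letter, and the letters $2$, $3$ and $N+1$, are definable from the order by quantifying over main nodes. The sentence of Lemma~\ref{lem:sentence} can therefore be written with length $2^{O(h)}$, and so can its translation to OP words. The latter needs depth at least $\tow(h-1)$ for large $h$.

\section{Conclusions}

We have turned the FO-completeness of POTL into a quantitative theorem, for finite and infinite words. When a normal proposition is available and there are infinitely many words, one decidable property of the matrix settles the cost in depth. The cost is a single exponential if branching is bounded in the sense of Strahler. Otherwise it is a tower, whose height is the number of quantifier blocks up to an additive constant.

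Several questions remain. We have not determined the additive constants, nor whether the factor $s$ in Theorem~\ref{thm:strahler} is optimal. Our lower bounds use the normal proposition to delimit contexts, and we have not treated alphabets without one. Finally, we do not know whether Corollary~\ref{cor:any} extends to operators definable in monadic second-order logic.

\appendix

\section{Omitted Proofs: Ordinary Words}
\label{app:words}

We prove Lemma~\ref{lem:words}. The argument uses Simon's subsequence congruence~\cite{Simon75} and greedy embeddings, like the rankers of~\cite{WI09}. As in~\cite{Rab14}, temporal formulas are treated as new letters.

The \emph{$d$-profile} of a position is the set of formulas of depth at most $d$ that hold at it. There are finitely many $d$-profiles, and each is defined by a formula of depth at most $d$. For a word $u$ of $d$-profiles, write $u\preceq(x,y)$ if $u$ is a scattered subsequence of the profiles of the positions strictly between $x$ and $y$. For $x<y$ in one word and $x'<y'$ in another, write $(x,y)\sim_{m,d}(x',y')$ if corresponding endpoints have the same $d$-profile, and the same words of at most $m$ $d$-profiles occur in the two intervals.

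Let $u,v$ be words of $d$-profiles and let $p$ be a $d$-profile. Consider the property of $x$
\[
F(u,v,p):\qquad\text{some $z>x$ has profile $p$, with $u\preceq(x,z)$ and $v\not\preceq(x,z)$.}
\]
It has a formula of depth at most $d+|u|+|v|$. Indeed, it is false if $v$ is empty. Otherwise, let $P$ be the set of first symbols of $u$ and $v$, and let $\neg P$ say that the profile is not in $P$. Take the disjunction of the formulas
\[
\neg P\BU\big(b\land F(u_b,v_b,p)\big)\qquad(b\in P),
\]
where the subscript $b$ deletes the first symbol of a word if this symbol is $b$. If $u$ is empty, add the disjunct $\neg P\BU p$. Note that $F(u,p,p)$ says that there is a next $p$-position, and that $u$ occurs strictly before it.

\begin{lem}
\label{lem:split}
Let $d'=d+2m+1$.
\begin{enumerate}
\item If $x$ and $x'$ have the same $d'$-profile, then for every $z>x$ there is $z'>x'$ with $(x,z)\sim_{m,d}(x',z')$.
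\item If $(x,y)\sim_{2m+1,d'}(x',y')$, then for every $z\in(x,y)$ there is $z'\in(x',y')$ with $(x,z)\sim_{m,d}(x',z')$ and $(z,y)\sim_{m,d}(z',y')$.
\end{enumerate}
\end{lem}
\begin{proof}
We start with (2). Let $p$ be the $d$-profile of $z$. We need a $p$-position $z'\in(x',y')$ that meets each of the following conditions, with $|u|,|v|\le m$, whose unprimed version is met by $z$:
\[
\text{(a) }u\preceq(x',z'),\qquad\text{(b) }v\not\preceq(z',y'),\qquad\text{(c) }u\not\preceq(x',z'),\qquad\text{(d) }v\preceq(z',y').
\]
Conditions (a) and (b) define final segments of the interval, so one of them implies all the others. Likewise, (c) and (d) define initial segments. It therefore suffices to meet one condition from each group simultaneously.

\emph{(a) and (d).} The word $upv$ occurs in $(x,y)$, and hence in $(x',y')$.

\emph{(a) for $u$ and (c) for $\bar u$.} The formula $F(u,\bar u,p)$ holds at $x$, and hence at $x'$. Its least witness is the first $p$-position $z'$ with $u\preceq(x',z')$. This lies before $y'$, because $up$ occurs in $(x',y')$.

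\emph{(b) and (d).} This is the mirror image of the previous case.

\emph{(b) and (c).} Here $u\not\preceq(x,z)$ and $v\not\preceq(z,y)$. The interval $(x',y')$ contains $p$-positions. Suppose, for a contradiction, that each of them has $u$ before it or $v$ after it, within this interval.

If the first one has $u$ before it, then $F(u,p,p)$ holds at $x'$ and hence at $x$. This gives $u\preceq(x,z)$, which is false. Symmetrically, the last one does not have $v$ after it, so it has $u$ before it. Thus there are consecutive $p$-positions $z_1<z_2$ with $u\not\preceq(x',z_1)$ and $u\preceq(x',z_2)$. By assumption $v\preceq(z_1,y')$.

Write $u=u_1u_2$, where $u_1$ occurs in $(x',z_1]$ and $u_2$ in $(z_1,z_2)$. Then $F(u_2,p,p)$ holds at $z_1$. The occurrence of $u_1$, the position $z_1$ and the occurrence of $v$ use at most $2m+1$ positions. So their sequence of $d'$-profiles occurs in $(x,y)$. This yields $\hat z\in(x,y)$ satisfying $F(u_2,p,p)$, with $u_1$ in $(x,\hat z]$ and $v$ in $(\hat z,y)$. If $z\le\hat z$, then $v\preceq(z,y)$. If $z>\hat z$, then $u_2\preceq(\hat z,z)$, so $u\preceq(x,z)$. Both are contradictions.

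For (1), there are only conditions (a) and (c), on the $p$-positions after $x'$. A pair of them is met because $F(u,\bar u,p)$ transfers from $x$ to $x'$. If there is no condition (c), use the formula saying that $up$ occurs after $x$, which has depth at most $d+m+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:words}]
Let $m_k=2^k-1$, $d_0=0$ and $d_{k+1}=d_k+2m_k+1$, so that $d_k=2^{k+1}-k-2$. We use $\equiv_k$ for $\omega$-words too. Recall that two words are $\equiv_{k+1}$-equivalent if each position of either has a counterpart in the other with the same letter, an $\equiv_k$-equivalent prefix and an $\equiv_k$-equivalent suffix.

By Lemma~\ref{lem:split}(2) and induction on $k$, if $(x,y)\sim_{m_k,d_k}(x',y')$ then the factors inside the two intervals are $\equiv_k$-equivalent. By this fact, Lemma~\ref{lem:split}(1) and a second induction, if $x$ and $x'$ have the same $d_k$-profile then the suffixes after them are $\equiv_k$-equivalent. By symmetry so are the prefixes before them, and $x,x'$ carry the same letter. Hence they satisfy the same FO formulas of rank $k$. So $\varphi(x)$ is equivalent to a disjunction of $d_k$-profiles.
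\end{proof}

\end{document}
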